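# The Price of Removing Cryptography from a Differentially Private Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groce, Katz, and Yerukhimovich (TCC 2011) showed that a computationally private mechanism with output in $\mathbb{R}^n$, for constant $n$, becomes statistically private when a little noise is added, provided its error is bounded on all databases. This says nothing about exact answers, or about tolerances that depend on the data. We ask how much the privacy parameter $\epsilon$ must grow if the conversion is to respect *every* convex set of acceptable answers, however small or thin.

We show that a factor of $n+1$ always suffices, and that no black-box conversion does better. For $n=1$ the loss is inherent. Under cryptographic assumptions, we give a query with a unique correct answer that has an efficient computationally $\epsilon$-private mechanism, while efficient statistically private mechanisms need $2\epsilon$. Below that threshold their worst-case success probability is negligible.

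## 1 Introduction

A server holding sensitive records would like to publish statistics without exposing any one record. Differential privacy [6] makes this goal precise: changing a record may change the probability of an event by a factor of at most $e^\epsilon$. Mironov et al. [12] studied *computational* versions of the requirement, in which only efficiently recognizable events count.

Groce, Katz, and Yerukhimovich [9] gave evidence that a single server gains little from this relaxation. Suppose a computationally private mechanism has output in $\mathbb{R}^n$, for constant $n$, and its average $L_p$ error is polynomially bounded on every database. They showed that adding negligible noise makes it statistically private with the same $\epsilon$. Bun, Chen, and Vadhan [4] extended the argument to metric spaces of logarithmic doubling dimension, again with one error bound for all databases.

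Separations have been found for tasks of a different kind. Bun et al. [4] gave a task that is easy with computational privacy and intractable with statistical privacy. Ghazi et al. [8], under stronger assumptions, gave one that is impossible with statistical privacy. The acceptable outputs in these tasks form large, complicated sets of proofs or circuits. Indeed, high-dimensional output is listed in [8] as a prerequisite for a separation.

However, the low-dimensional case is not settled. The results of [9] exclude the $L_0$ error, which asks for exactly correct answers, and mechanisms with no polynomial error bound. Such requirements are common. An approximate median must lie in an interval determined by the data, and that interval can be a single point. In higher dimensions the acceptable region may be an arbitrarily thin convex set. No fixed amount of noise is small enough for these tasks. We ask whether one can pay in privacy instead, and at what price.

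### 1.1 Summary of Our Results

Call the set of acceptable answers on a database its *target*. We prove three results.

1. Any computationally $\epsilon$-private mechanism with output in $\mathbb{R}^n$ becomes statistically $(n+1)\epsilon$-private if we run it $n+1$ times and release a suitable point in the convex hull of the results. The point is chosen deterministically, with no knowledge of the query or the error. Two runs suffice when targets are boxes. For $n=1$, we can also achieve $2\epsilon$ while preserving the probability of every interval up to any inverse polynomial.

2. If one-way functions exist, then no conversion that only samples from the mechanism achieves a factor below $n+1$, even with polynomially many samples.

3. For $n=1$ the lower bound holds for *arbitrary* efficient mechanisms. We construct a query whose exact value can be released with computational $\epsilon$-privacy, but not efficiently with statistical $\epsilon'$-privacy for any $\epsilon'<(1+c)\epsilon$. Here $c$ is such that efficient attacks on the decisional Diffie–Hellman (DDH) problem in groups of order $p$ have advantage at most about $p^{-c}$. Generic attacks, even with preprocessing, are limited to $c=1$ [1], and this value matches our first result. We also assume non-interactive witness-indistinguishable proofs and subexponentially secure witness PRFs.

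Any string can be encoded as a number, so the significance of the third result is that its target is a *single point*. Computational privacy can therefore help for the simplest targets, though by no more than a factor of two in $\epsilon$.

Our first result should be distinguished from privately finding a point in a convex hull [3, 11]. There the input points are the sensitive records, and their number must grow as $\delta$ shrinks. Our map uses only $n+1$ points and is not itself private.

**Limitations of our results.** We treat $n$ and $\epsilon$ as constants. The lower bounds use the conventions of [9] that efficient means strict polynomial time and that $\delta$ is negligible. For $n\ge2$ we prove the full factor $n+1$ necessary only for black-box conversions, and leave the general case open. Finally, the query in the third result is designed for the separation.

## 2 Privacy and Targets

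Let $k$ be the security parameter. Databases have size $\mathsf{poly}(k)$, and are *adjacent* if they differ in one row. An algorithm is *efficient* if it is computed by randomized circuits of size $\mathsf{poly}(k)$. All cryptographic assumptions are against such non-uniform adversaries. We usually omit $k$ from the notation, and ignore the negligible error from sampling with finitely many random bits.

**Definition 1** *A mechanism $f$ is $(\epsilon,\mathsf{negl})$-DP if there is a negligible $\delta$ such that, for all adjacent $D,D'$ and all sets $S$,*
$$\Pr[f(D)\in S]\le e^{\epsilon}\Pr[f(D')\in S]+\delta(k).$$

Iterating this inequality gives *group privacy*: if $D$ and $D'$ differ in $d$ rows, then
$$\Pr[f(D)\in S]\ge e^{-\epsilon d}\Pr[f(D')\in S]-d\delta. \tag{1}$$

**Definition 2 (IND-CDP)** *A mechanism is $\epsilon$-IND-CDP if for every polynomial $s$ there is a negligible $\delta$ such that the inequality of Definition 1 holds for all sets $S$ decided by circuits of size $s(k)$.*

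This is equivalent to the formulation in [9], as one sees by choosing the worst circuit and pair of databases for each $k$.

**Definition 3 (SIM-CDP)** *A mechanism $f$ is $\epsilon$-SIM-CDP if there is an $(\epsilon,\mathsf{negl})$-DP mechanism $F$, possibly inefficient, such that $f(D_k)$ and $F(D_k)$ are computationally indistinguishable for every sequence of databases $\{D_k\}$.*

SIM-CDP implies IND-CDP. Our conversions assume only IND-CDP and our counterexamples satisfy SIM-CDP, so every result holds for both notions.

As in [9], the mechanism being converted writes its output in fixed-point notation. After scaling and translating, its outputs lie in $[2^L]^n$, where $L=\mathsf{poly}(k)$ and $[N]=\{0,\dots,N-1\}$. The converted mechanism may output rational points. We measure utility by the probability of landing in a target $K\subseteq\mathbb{R}^n$, which may depend arbitrarily on the database.

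## 3 Conversions for Convex Targets

Averaging several runs need not give statistical privacy, since the low-order bits of the average may still encode the database. We need a point that depends very little on any one run once the others are known.

**Theorem 1** *Let $f$ be an efficient $\epsilon$-IND-CDP mechanism with output in $\mathbb{R}^n$.*

*(a) There is an efficient $((n+1)\epsilon,\mathsf{negl})$-DP mechanism $\hat f$ that outputs a point in the convex hull of $n+1$ independent runs of $f$. Hence, for every $D$ and every convex $K$,*
$$\Pr[\hat f(D)\in K]\ge\Pr[f(D)\in K]^{n+1}.$$

*(b) There is an efficient $(2\epsilon,\mathsf{negl})$-DP mechanism that outputs a point in the smallest axis-parallel box containing two independent runs of $f$.*

*(c) If $n=1$, then for every inverse polynomial $\alpha$ there is an efficient $(2\epsilon,\mathsf{negl})$-DP mechanism $\hat f$ with $\Pr[\hat f(D)\in I]\ge\Pr[f(D)\in I]-\alpha$ for every $D$ and every interval $I$.*

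In (b), the $L_p$ error is at most the sum of the errors of the two runs, for $p=0$ and all $1\le p\le\infty$. So the expected error at most doubles on each individual database.

The following property captures weak dependence on each run.

**Definition 4** *A function of $m$ arguments is* $\ell$-predictable *if, whenever any $m-1$ arguments are fixed, it takes at most $\ell$ values as the remaining argument varies.*

**Lemma 1** *Let $m$ be constant, and let $T$ be efficiently computable and $\mathsf{poly}(k)$-predictable. If $f$ is $\epsilon$-IND-CDP, then applying $T$ to $m$ independent runs of $f$ is $(m\epsilon,\mathsf{negl})$-DP.*

*Proof.* Fix adjacent $D,D'$ and an arbitrary set $S$. Let $P_i$ be the probability that $T$ lands in $S$ when the first $i$ runs use $D'$ and the others use $D$.

Fix all runs but the $i$th. Only polynomially many values of $T$ remain possible. A circuit can therefore decide whether $T\in S$ by storing the fixed runs and the possible values that belong to $S$. Its size is bounded by a polynomial independent of $S$ and of the fixed runs. Applying Definition 2 and averaging gives $P_{i-1}\le e^\epsilon P_i+\delta$ for a single negligible $\delta$. Thus $P_0\le e^{m\epsilon}P_m+me^{m\epsilon}\delta$. ∎

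We now need a predictable point in a simplex. We will attach to the simplex an ellipsoid that any $n$ vertices, together with a short hint, determine up to a constant factor. We then round to a grid adapted to that ellipsoid, one coordinate at a time as in Babai's algorithm [2]. Write $Q\preceq Q'$ if $Q'-Q$ is positive semidefinite.

**Lemma 2** *Fix a dimension $d$. There is a polynomial-time algorithm that maps a rational vector $a$ and a rational matrix $Q\succeq0$ to a rational vector $z=\mathsf{Round}(a,Q)$, such that:*

1. *$|\langle x,z-a\rangle|\le\frac12\sqrt{x^TQx}$ for all $x$.*
2. *For every $Q'\succeq0$ and $A\ge1$, the inputs satisfying $Q'/A\preceq Q\preceq AQ'$ and $aa^T\preceq AQ$ produce at most $(16A\sqrt{dA}+1)^d$ distinct outputs.*

*Proof.* By Gaussian elimination, write $Q=\Lambda\,\mathrm{diag}(\Delta_1,\dots,\Delta_d)\Lambda^T$ with $\Lambda$ unit lower triangular and $\Delta_j\ge0$. Back substitution shows that
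$$\Delta_j=\min\{x^TQx : x_j=1,\ x_l=0\text{ for all }l>j\}. \tag{2}$$
We set $z=a+\Lambda w$, choosing $w_1,\dots,w_d$ in order. If $\Delta_j=0$, take $w_j=0$. Otherwise let $\eta_j$ be the largest integer power of two with $\eta_j^2\le\Delta_j/4d$, and choose $w_j\in[0,\eta_j)$ so that $z_j$ is a multiple of $\eta_j$. Then $\sum_{\Delta_j>0}w_j^2/\Delta_j\le1/4$, and Cauchy–Schwarz gives the first claim.

For the second claim, the hypotheses imply
$$|\langle x,z\rangle|\le(\sqrt A+\tfrac12)\sqrt{x^TQx}\le2A\sqrt{x^TQ'x}.$$
Let $\Delta'_j$ be the minimum in (2) for $Q'$, and take $x$ to be a minimizer. The inequality shows that, given $z_1,\dots,z_{j-1}$, the coordinate $z_j$ lies in a fixed interval of length $4A\sqrt{\Delta'_j}$.

If $\Delta'_j=0$, this determines $z_j$. Otherwise (2) gives $\Delta_j\ge\Delta'_j/A$, so $z_j$ is a multiple of the largest power of two whose square is at most $\Delta'_j/4dA$. That power depends only on $Q'$ and $A$, and exceeds $\sqrt{\Delta'_j/16dA}$. This leaves at most $16A\sqrt{dA}+1$ choices for $z_j$. ∎

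**Lemma 3** *There is a polynomial-time, $O(L^{n+2})$-predictable function $T$ that maps $y_0,\dots,y_n\in[2^L]^n$ to a point of their convex hull.*

*Proof.* In $\mathbb{R}^{n+1}$, put $v_j=(1,y_j)$ for $j\le n$, and $v_{n+1}=(0,\dots,0,1)$. These $n+2$ vectors are dependent. By Cramer's rule we can compute integers $\mu_j$ of $O(L)$ bits, not all zero, with $\sum_j\mu_jv_j=0$. Since $v_{n+1}\neq0$, some $\mu_j$ with $j\le n$ is nonzero.

Let $\lambda_j$ be the largest power of two not exceeding $|\mu_j|$, or $0$ if $\mu_j=0$. Define
$$u_j=\lambda_jv_j,\qquad Q_i=\sum_{j\ne i}u_ju_j^T\quad(0\le i\le n+1),\qquad a=u_0+\dots+u_n.$$
Compute $z=\mathsf{Round}(a,Q_{n+1})$ and output $T=(z_2,\dots,z_{n+1})/z_1$.

Let $U$ have columns $u_0,\dots,u_n$, so that $Q_{n+1}=UU^T$. By Lemma 2, the map $U^Tx\mapsto\langle x,z-a\rangle$ is a well-defined linear functional of norm at most $1/2$. Hence $z-a=Ut$ for some $t$ with $\|t\|_2\le1/2$, and
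$$z=\sum_{j\le n}(1+t_j)\lambda_j\,(1,y_j).$$
The coefficients are nonnegative and not all zero. So $z_1>0$ and $T$ is in the convex hull.

For predictability, note that $\sum_j\sigma_ju_j=0$ for some numbers with $1\le|\sigma_j|<2$. Each $u_i$ is thus a combination of the other $n+1$ vectors with coefficients of absolute value at most $2$. By Cauchy–Schwarz, $u_iu_i^T\preceq4(n+1)Q_i$. It follows that, for all $i$ and $j$,
$$Q_j\preceq Q_i+u_iu_i^T\preceq(4n+5)\,Q_i.$$
Also $aa^T\preceq(n+1)Q_{n+1}$.

Now fix all points except $y_i$. There are $O(L^{n+2})$ possibilities for $(\lambda_0,\dots,\lambda_{n+1})$, and each determines $Q_i$. For each one, Lemma 2 with $Q'=Q_i$ and $A=4n+5$ leaves a constant number of possibilities for $z$. ∎

*Proof of Theorem 1.* Part (a) follows from Lemmas 1 and 3. For (b), apply the one-dimensional map of Lemma 3 to each coordinate of the same two runs. The resulting function is $O(L^{3n})$-predictable, so Lemma 1 applies with $m=2$. Part (c) needs a separate calculation, given in Appendix A. ∎

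## 4 Limitations on Black-Box Conversions

A *black-box conversion* is an efficient algorithm $C$ that receives $D$ and $m=\mathsf{poly}(k)$ independent runs of $f(D)$, and outputs a point of $\mathbb{R}^n$. It may depend on the format of the databases and outputs, but not otherwise on $f$. We write $C^f$ for the resulting mechanism. The conversions in Theorem 1 have this form.

**Theorem 2** *Assume one-way functions exist, and fix $\beta\in(0,1)$. Suppose $C$ is a black-box conversion such that, for every efficient $\epsilon$-SIM-CDP mechanism $f$ with output in $\mathbb{R}^n$:*

1. *$C^f$ is $(\epsilon',\mathsf{negl})$-DP;*
2. *$\Pr[C^f(D)\in K]\ge\beta$ whenever $K$ is convex and $\Pr[f(D)\in K]\ge1-\beta$.*

*Then $\epsilon'\ge(n+1)\epsilon$.*

*Proof.* The idea is that any $n$ points lie on a hyperplane. If those points are pseudorandom, an output near their hyperplane can betray the database. So $C$ cannot afford to hit a hyperplane until it has seen $n+1$ points on it. Group privacy, on the other hand, forces $C$ to hit hyperplanes that $f$ visits only rarely.

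*Setup.* Let $N=2^{(n+1)k}$, $R=nN$, and $\Omega=[N]^{n-1}\times[R]$. Write points as $(x,h)$, call $h$ the *height*, and put $\bar x=(1,x/N)\in\mathbb{R}^n$. A database consists of a row $w\in[R]$ followed by $k$ one-bit rows. Let $D_{w,j}$ be the database in which exactly the first $j$ bits are $1$. For $a\in[N]^n$, define the convex set
$$K_a=\{(x,h)\in[0,N]^{n-1}\times\mathbb{R} : |h-\langle a,\bar x\rangle|\le1\}.$$

Fix a positive integer $b$ and let $\rho=k^{b(n+1)}$. For an $n$-tuple $Y$ of points $(x_i,h_i)\in\Omega$, let $B$ be the matrix with rows $\bar x_i$. Call $Y$ *spread* if $B$ is invertible and all entries of $B^{-1}$ have absolute value at most $\rho$. In that case let $a_Y=B^{-1}(h_1,\dots,h_n)^T$ and
$$V(Y)=\{(x,h)\in\mathbb{R}^n : |h-\langle a_Y,\bar x\rangle|\le2n^2\rho\}.$$
For spread $Y$, these definitions give
$$Y\subseteq K_a\ \Longrightarrow\ \|a-a_Y\|_\infty\le n\rho\ \Longrightarrow\ K_a\subseteq V(Y). \tag{3}$$

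If the $x_i$ are uniform and independent, then $Y$ is spread except with probability $O(1/\rho)$. This is trivial for $n=1$. For $n\ge2$, it suffices that each row of $B$ be at distance at least $1/\rho$ from the span of the others. A unit vector $(v_0,v')$ orthogonal to the other rows has $|v_0|\le\|v'\|_1$, so some entry of $v'$ has absolute value at least $1/2n$. Its inner product with $\bar x_i$ therefore lies in $(-1/\rho,1/\rho)$ with probability at most $4n/\rho+1/N$.

*Privacy prevents $C$ from interpolating.* Given $w$ and points $y_1,\dots,y_{m+n}$, run $C$ on $D_{w,0}$ and the first $m$ points. Let $\mathsf{Hit}$ be the event that its output lies in $V(Y)$ for some spread $n$-tuple $Y$ of the $m+n$ points. We claim that the probability $\eta$ of $\mathsf{Hit}$, when $w$ and all the points are uniform, is negligible.

Let $G:\{0,1\}^k\to\Omega$ be a pseudorandom generator. Let $f_0$ apply $G$ to a random seed and add the row $w$ to the height, modulo $R$. Its output is pseudorandom on every database, so $f_0$ is $\epsilon$-SIM-CDP. Since $\mathsf{Hit}$ is efficiently decidable, drawing the points from $f_0(D_{w,0})$ changes its probability negligibly. Let $S_w$ be the union of $V(Y)$ over all spread tuples from the support of $f_0(D_{w,0})$. Privacy of $C^{f_0}$ gives
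$$\eta\le\Pr_w[C^{f_0}(D_{w,0})\in S_w]+\mathsf{negl}\le e^{\epsilon'}\Pr_w[C^{f_0}(D_{0,0})\in S_w]+\mathsf{negl}.$$

On the right, the output $(x,h)$ is independent of $w$. Fix it, and fix $n$ seeds that give a spread tuple $Y$. The range of $w$ splits into at most $n+1$ intervals on which no height wraps around. On each, increasing $w$ by one increases $\langle a_Y,\bar x\rangle$ by one, because the first column of $B$ is all ones. So $(x,h)\in V(Y)$ for only $O(\rho)$ values of $w$. A union bound over the seeds gives probability $O(2^{nk}\rho/R)$, which is negligible. This proves the claim.

*A mechanism with a hidden hyperplane.* Let $U_a$ be the distribution of $(x,\lfloor\langle a,\bar x\rangle\rfloor)$ for uniform $x\in[N]^{n-1}$. It is supported on $K_a\cap\Omega$. Put $j_0=\lceil(b\ln k)/\epsilon\rceil$. On a database with $j$ bits equal to $1$, the mechanism $f_a$ samples from $U_a$ with probability
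$$\pi_j=1/(1+e^{\epsilon(j_0-j)}),$$
and otherwise samples uniformly from $\Omega$. Both $\pi_j$ and $1-\pi_j$ change by a factor of at most $e^\epsilon$ when $j$ changes by one, so $f_a$ is $\epsilon$-SIM-CDP.

For some $j=j_0+O(1)$ we have $\pi_j\ge1-\beta$. The utility hypothesis and (1) then give
$$\Pr[C^{f_a}(D_{w,0})\in K_a]=\Omega(k^{-b\epsilon'/\epsilon}). \tag{4}$$
This holds for the sequence of pairs $(a,w)$ minimizing the left side, and hence also for uniformly random $(a,w)$.

We now bound the same average from above. The probability that more than $n$ of the $m$ samples come from $U_a$ is at most $(m\pi_0)^{n+1}\le m^{n+1}/\rho$. Otherwise, condition on which samples do. Append $n$ points not shown to $C$, drawn from $U_a$ or uniformly so that exactly $n$ of the $m+n$ points come from $U_a$. Call that tuple $Y$.

If $Y$ is spread and the output is in $K_a$, then $\mathsf{Hit}$ occurs by (3). Also by (3), a spread tuple is consistent with at most $(3n\rho)^n$ values of $a$. Each spread tuple therefore occurs with probability at most
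$$N^{-n(n-1)}(3n\rho/N)^n=(3n^2\rho)^n\,|\Omega|^{-n}.$$
The other points and $w$ are uniform and independent of $Y$, and $\mathsf{Hit}$ does not refer to $a$. So the left side of (4) is, on average, at most
$$m^{n+1}/\rho+O(1/\rho)+(3n^2\rho)^n\eta=O\big(m^{n+1}k^{-b(n+1)}\big).$$
The polynomial $m$ does not depend on $b$. If $\epsilon'<(n+1)\epsilon$, this contradicts (4) for large enough $b$. ∎

## 5 Limitations on Arbitrary Mechanisms

Theorem 2 leaves open that a mechanism designed for a particular query could avoid the loss. We now rule this out for $n=1$, using three assumptions.

**DDH with exponent $c\in(0,1]$.** There are groups $\mathbb{G}_t=\langle g\rangle$ of prime order between $2^t$ and $2^{t+1}$, with unique encodings and $\mathsf{poly}(t)$-time membership tests and group operations. Circuits of size $T\ge t$ distinguish $(g^u,g^v,g^{uv})$ from a uniform triple with advantage at most $T^{O(1)}2^{-ct}$. Having this for some $c>0$ is exponential hardness of DDH, as used in [16]. In the generic group model it holds with $c=1$, even with preprocessing [1].

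**NIWI proofs.** NP has non-interactive witness-indistinguishable proofs with no setup and with perfect completeness and soundness. These follow from the decisional linear assumption [10].

**Witness PRFs [15].** Given $1^\lambda$ and a circuit $\mathcal R$, one can efficiently generate keys $(fk,ek)$ for an efficient function $\mathsf{PRF}_{fk}$ with $\lambda$-bit outputs. An efficient algorithm $\mathsf{Eval}$ satisfies $\mathsf{Eval}(ek,z,\pi)=\mathsf{PRF}_{fk}(z)$ whenever $\mathcal R(z,\pi)=1$. For any fixed $z$ with no such $\pi$, polynomial-size circuits given $ek$ distinguish $\mathsf{PRF}_{fk}(z)$ from uniform with advantage at most $2^{-\lambda^\gamma}$, for a constant $\gamma\in(0,1)$ and all large $\lambda$. The NIZK prover of Sahai and Waters [14] provides this from subexponentially secure one-way functions and (perfectly correct) indistinguishability obfuscation.

**Theorem 3** *Under these assumptions, for all $\epsilon>0$ and $\beta\in(0,1)$ there are an efficiently recognizable set of* marked *databases and an efficiently computable integer-valued query $q$ such that:*

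1. *Some efficient mechanism $f$, which is $\epsilon$-SIM-CDP on all databases, has $\Pr[f(D)=q(D)]\ge1-\beta$ for all large $k$ and all marked $D$.*
2. *If $M$ is efficient and $(\epsilon',\mathsf{negl})$-DP for a constant $\epsilon'<(1+c)\epsilon$, then*
$$\min_{D\text{ marked}}\Pr\big[\,|M(D)-q(D)|<\tfrac12\,\big]\le\mathsf{negl}(k).$$

By Theorem 1(c), success probability $1-\beta-o(1)$ is efficiently achievable with $\epsilon'=2\epsilon$. So the threshold is exactly $2\epsilon$ if the groups satisfy DDH with every exponent $c<1$. Some restriction to marked databases is unavoidable, since no private mechanism answers a non-constant query exactly, with probability close to $1$, everywhere.

We first explain the idea. The rows of a database give access to a sampler with $p$ possible outputs, where $p$ is a large polynomial. By changing about $(\ln p)/\epsilon$ rows, we can make any one of these outputs the correct answer. Group privacy then forces $M$ to produce one of them with total probability about $p^{1-\epsilon'/\epsilon}$ *before* the change.

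However, $M$ can distinguish this sampler only with advantage about $p^{-c}$ from another, whose outputs statistically identify the row that produced them. A statistically private mechanism must almost never produce those. This forces $1-\epsilon'/\epsilon\le-c$.

The sampler uses the lossy matrices of Peikert and Waters [13], in groups of polynomial size as in Zhandry's extremely lossy functions [16]. Hiding a traceable value behind a witness-indistinguishable proof is the idea of Bun et al. [4]. The use of two commitments follows the two-witness technique of Feige and Shamir [7].

### 5.1 The Query and the Mechanism

For $t\le k$, let $p=|\mathbb{G}_t|$, and write $[A]$ for the entrywise power $g^A$ of a matrix or vector over $\mathbb{Z}_p$. (In this section brackets have only this meaning.)

**Encoding.** Let $\mathsf{Com}$ be a perfectly binding, computationally hiding commitment, such as bitwise ElGamal in $\mathbb{G}_k$ with fresh keys. Its messages are elements of $\mathbb{G}_t^2$, padded to a length depending only on $k$. Suppose two commitments together use $r$ random bits and have length $\ell$. Set $m=2kr$ and $\lambda=\lceil(\ell+k)^{1/\gamma}\rceil$.

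For $x=(x',x'')\in\mathbb{G}_t^m\times\mathbb{G}_t^2$, derive $r$ bits from $x'$ as follows. Split $x'$ into $r$ blocks of $k$ pairs. From each block, output the lexicographic order of its first unequal pair, or $0$ if there is none. For uniform $x'$ the result is within $r2^{-k}$ of uniform. Let $\mathsf{Enc}(x)$ consist of two commitments to $x''$, made with these bits.

**Parameters.** A *parameter* is a tuple $\theta=(t,[A],[b],h_1,\dots,h_k,\pi_0,ek)$ with $t\le k$, $A\in\mathbb{Z}_p^{(m+2)\times(m+1)}$, $b\in\mathbb{Z}_p^{m+2}$, and $h_i\in\mathbb{G}_\lambda^3$. A *key* for $h_i$ is a pair $(u,v)$ with $h_i=(g^u,g^v,g^{uv})$. We call $\theta$ *valid* if $\pi_0$ is an accepting NIWI proof that
$$\text{(I) }\ b=As_0\text{ for some }s_0,\qquad\text{or}\qquad\text{(II) }\ AS=\begin{pmatrix}I_m\\0\end{pmatrix}\text{ for some }S.$$
For $1\le i\le k$, define the coset $X_i=\{[As+ib]:s\in\mathbb{Z}_p^{m+1}\}$.

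Let $\mathcal L_\theta$ be the NP language of pairs $z=(z_1,z_2)$ such that, for some $i$, the triple $h_i$ has a key and one of $z_1,z_2$ is a commitment to $x''$ for some $x\in X_i$. Let $\mathcal R_\theta(z,\pi)$ check that $\pi$ is a NIWI proof of $z\in\mathcal L_\theta$. Neither depends on $ek$.

Given a key for $h_i$ and a vector $s$, the algorithm $\mathsf{Samp}(\theta,i,s)$ computes $z=\mathsf{Enc}([As+ib])$. It proves $z\in\mathcal L_\theta$ using the opening of $z_1$ and fresh randomness, obtaining $\pi$. It outputs $(z,\mathsf{Eval}(ek,z,\pi))$, encoded as a positive integer. We run $\mathsf{Eval}$ with fixed bounds on time and output length, so this is defined even for malformed $ek$.

**Honest parameters.** For a given $t$, these are generated as follows.

1. Choose $u,v\in\mathbb{Z}_p^{m+1}$ uniformly, subject to $u_{m+1}=1$ and $v\neq0$. Let $B=uv^T$.
2. Form $A$ by appending to $B$ its last row multiplied by a uniform $\alpha\in\mathbb{Z}_p$.
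3. Set $b=As_0$ for uniform $s_0$, and compute $\pi_0$ from the witness $s_0$.
4. Generate each $h_i$ from a uniform key, and generate $(fk,ek)$ for $\mathcal R_\theta$.

A *transcript* for $\theta$ is a list of random choices under which this process yields $\theta$. If $\theta$ has a transcript, then all the $X_i$ equal one set $X$ of $p$ points, on which $x''$ determines $x$. Whenever $[As+ib]=x$, the sampler outputs
$$y_\theta(x)=\big(\mathsf{Enc}(x),\mathsf{PRF}_{fk}(\mathsf{Enc}(x))\big).$$
These $p$ values are distinct because $\mathsf{Com}$ is binding.

**Weights.** Let $\eta=\beta/(e^\epsilon+2)$. Define $w(0)=0$ and
$$w(j+1)=w(j)+(e^\epsilon-1)\min\{w(j)+\eta/p,\ \eta\}. \tag{5}$$
Let $d$ be the largest integer with $w(d)\le1-2\eta$. The quantity $w(j)+\eta/p$ grows by a factor $e^\epsilon$ per step until it reaches $\eta$, and by $(e^\epsilon-1)\eta$ per step afterwards. Hence
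$$d\le(\ln p)/\epsilon+O(1),\qquad w(d)\ge1-\beta+\eta. \tag{6}$$

**The query.** A database has $k$ *key rows* followed by $k^2$ *vote rows*. Each is an arbitrary string of a suitable polynomial length. Key row $i$ *supports* $\theta$ if $\theta$ is valid and the row consists of $\theta$ and a key for $h_i$. Relative to $\theta$, a *vote for $x$* is a transcript for $\theta$ together with a vector $s$ such that $x=[As]$.

A database is *marked* if all key rows support the same $\theta$ and the first $d$ vote rows are identical votes for some $x$. In that case $q(D)=y_\theta(x)$, which can be computed from the transcript. Otherwise $q(D)=0$.

**The mechanism.** On input $D$, the mechanism $f$ proceeds as follows.

1. If no parameter is supported by more than $k/2$ rows, output $0$. Otherwise let $\theta$ be that parameter and $N$ its number of supporting rows. Output $0$ with probability $1/(1+e^{\epsilon(N-3k/4)})$.
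2. Let $v_x$ be the number of votes for $x$ among the first $d$ vote rows. Select each $x$ with probability $w(v_x)$, select $\mathsf{random}$ with probability $\eta$, and output $0$ with the remaining probability.
3. Let $i$ be the first row supporting $\theta$. If $\mathsf{random}$ was selected, choose $s$ uniformly. If $x$ was selected, subtract $is_0$ from the vector in a vote for $x$, obtaining $s$ with $[As+ib]=x$. Output $\mathsf{Samp}(\theta,i,s)$.

The increments of $w$ are nondecreasing, so $\sum_xw(v_x)\le w(d)\le1-2\eta$. Thus Step 2 is well defined and outputs $0$ with probability at least $\eta$.

### 5.2 Proof of the Separation

On a marked database, $f$ passes Step 1 except with negligible probability, and then outputs $q(D)$ with probability at least $w(d)$. By (6) and the next lemma, the first part of Theorem 3 follows.

**Lemma 4** *The mechanism $f$ is $\epsilon$-SIM-CDP.*

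*Proof.* Define an inefficient mechanism $F$ with the same first two steps. In Step 3 it finds the least $i^*$ such that $h_{i^*}$ has a key, and computes that key. It lets $x$ be the selected point, or a uniform point of $X_{i^*}$ if $\mathsf{random}$ was selected. It outputs $\mathsf{Samp}(\theta,i^*,s)$ for the least $s$ with $[As+i^*b]=x$. The distribution of this output depends only on $(\theta,x)$.

*$F$ is $(\epsilon,\mathsf{negl})$-DP.* Suppose a key row changes. If both databases have the same majority parameter, then the probability of either outcome of Step 1 changes by a factor of at most $e^\epsilon$, and the later steps are identical. Otherwise no parameter has more than $k/2+1$ supporting rows in either database, and both outputs are $0$ except with negligible probability.

Suppose a vote row changes. Nothing is affected unless $\theta$ has a transcript. In that case each $x\in X$ is used with probability $w(v_x)+\eta/p$, which by (5) changes by a factor of at most $e^\epsilon$. At most one count rises and at most one falls. So the probability that Step 2 outputs $0$ changes by at most $(e^\epsilon-1)\eta$. Since that probability is always at least $\eta$, it too changes by a factor of at most $e^\epsilon$.

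*$F$ is indistinguishable from $f$.* Fix the outcomes of Steps 1 and 2. If (I) holds, then all the cosets coincide, so $x$ has the same distribution in both mechanisms. Given $x$, they differ only in the witness used for $\pi$, and witness indistinguishability applies.

If (I) fails, then there are no votes, and (II) holds by soundness. The column space of $A$ then contains $\mathbb{Z}_p^m\times\{0\}^2$. So for $x$ uniform in any coset, $x'$ is uniform and independent of $x''$.

In both mechanisms, replace the vector $s$ in the witness by the least vector giving the same $x''$ in the same coset. This is undetectable by witness indistinguishability. Now $x'$ is used only for the commitment randomness, which we may replace by uniform bits.

Fix the values $x''_f$ and $x''_F$ used by the two mechanisms. Starting from $f$, make four changes:

1. Let $z_2$ commit to $x''_F$.
2. Prove membership using $z_2$ and $i^*$.
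3. Let $z_1$ commit to $x''_F$.
4. Prove membership using $z_1$ and $i^*$.

The first and third changes are undetectable by hiding, since the altered commitment is not opened in the witness. The other two are undetectable by witness indistinguishability. The keys and vectors needed in these reductions are non-uniform advice. We have arrived at the pair $(z,\pi)$ of $F$, and the output is an efficient function of that pair. ∎

For the second part, let $D_\theta$ be the database whose key rows all support $\theta$ and whose vote rows are blank. Let $\mathsf{Tag}$ be the event that $M(D_\theta)$ equals $(z,\mathsf{PRF}_{fk}(z))$ for some $z\in\{0,1\}^\ell$. It is efficiently decidable given $fk$.

**Lemma 5** *Let $M$ be efficient and $(\epsilon',\mathsf{negl})$-DP, for any constant $\epsilon'$. There is a constant $a_1$ such that, for every constant $a>1$ and honest parameters with $t=\lceil a\log_2k\rceil$,*
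$$\Pr[\mathsf{Tag}]\le k^{a_1}p^{-c}+\mathsf{negl}(k).$$

*Proof.* We change the generation of $\theta$ in three steps.

First, make $B$ uniform. Allowing $v=0$ costs at most $1/p$. We then replace the entries $u_jv_l$ with $j\le m$ by uniform values, one at a time. Each replacement is a DDH challenge: given $([u_j],[v_l],[B_{jl}])$, the reduction chooses all other exponents and computes $[B]$. It can then generate the rest of $\theta$ and test $\mathsf{Tag}$.

Second, condition on $B$ being invertible, which costs at most $1/(p-1)$. The first $m$ columns of $B^{-1}$ are now a witness for (II). Use them to compute $\pi_0$. This has negligible effect by witness indistinguishability.

Third, add a uniform nonzero $\sigma$ to the last entry of $b$. Given a challenge $(g^\alpha,g^\xi,g^{\alpha\xi+\sigma})$, the reduction chooses $B$ itself and computes $[A]$ from $g^\alpha$. It lets $b$ consist of $m$ uniform entries followed by $\xi$ and $\alpha\xi+\sigma$. When $\sigma=0$ this is the previous experiment, because $Bs_0$ is uniform. When $\sigma$ is uniform it is within $1/p$ of the new one.

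Since $t\le k$, the number and size of the DDH reductions are bounded by a polynomial independent of $a$. The total change in $\Pr[\mathsf{Tag}]$ is therefore at most $k^{a_1}p^{-c}+\mathsf{negl}(k)$.

It remains to show that $\mathsf{Tag}$ has negligible probability in the final experiment. Fix $A$, $b$, and $\pi_0$. Every $x\in X_i$ now has $x''=[(\zeta,\alpha\zeta+i\sigma)]$ for some $\zeta$. Since $k<p$, this determines $i$.

Let $J(z)$ be the set of $i$ such that $z_1$ or $z_2$ is a commitment to $x''$ for some $x\in X_i$. By perfect binding, $|J(z)|\le2$. Let $D_\theta^J$ be $D_\theta$ with the key rows in $J$ blanked. Splitting $\mathsf{Tag}$ according to the $O(k^2)$ values of $J(z)$ and applying (1) to each part gives
$$\Pr[\mathsf{Tag}]\le e^{2\epsilon'}\sum_{z\in\{0,1\}^\ell}\Pr\big[M(D_\theta^{J(z)})=(z,\mathsf{PRF}_{fk}(z))\big]+O(k^2\delta). \tag{7}$$

Fix $z$. The database $D_\theta^{J(z)}$ contains no key for $h_i$ with $i\in J(z)$. By DDH in $\mathbb{G}_\lambda$, replacing these triples by uniform ones changes the corresponding term by at most $k^{O(1)}2^{-c\lambda}$. After the replacement, none of them has a key, except with probability $2\cdot2^{-\lambda}$. Then $z\notin\mathcal L_\theta$, and by perfect soundness no $\pi$ satisfies $\mathcal R_\theta(z,\pi)$.

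We may therefore replace $\mathsf{PRF}_{fk}(z)$ by an independent uniform string, at a cost of $2^{-\lambda^\gamma}$. The mechanism guesses that string with probability at most $2^{-\lambda}$. Each term of (7) is thus $O(2^{-\lambda^\gamma})=O(2^{-\ell-k})$, and the sum is negligible. ∎

*Proof of Theorem 3, second part.* Round the output of $M$ to the nearest integer, which preserves privacy. Suppose that, for some constant $a_0$ and infinitely many $k$, it outputs $q(D)$ with probability at least $k^{-a_0}$ on every marked database.

Take honest parameters with $t=\lceil a\log_2k\rceil$, so that $k^a\le p\le4k^a$. For each of the $p$ points $x\in X$, changing $d$ rows of $D_\theta$ gives a marked database with answer $y_\theta(x)$. These answers are distinct, and outputting any of them causes $\mathsf{Tag}$. By (1) and (6),
$$\Pr[\mathsf{Tag}]\ge p\big(e^{-\epsilon'd}k^{-a_0}-d\delta\big)=\Omega\big(p^{1-\epsilon'/\epsilon}k^{-a_0}\big).$$
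Together with Lemma 5, this gives $p^{1+c-\epsilon'/\epsilon}=O(k^{a_0+a_1})$ for infinitely many $k$. The exponent on the left is positive, and $a_0,a_1$ do not depend on $a$. Taking $a$ large gives a contradiction. ∎

## A Proof of Theorem 1(c)

We use longest common prefixes, as in the interior-point algorithm of [5]. Assume $\alpha\le1$ and set $\gamma=\alpha^2/16$. Draw $y$ from $f(D)$. Then draw a random number of further samples, taking $j\ge0$ of them with probability $\gamma(1+\gamma)^{-j-1}$.

- If there are no further samples, output $-1$.
- If some further sample equals $y$, output $y$.
- Otherwise, let $J$ be the smallest dyadic subinterval of $[2^L]$ containing $y$ and a further sample. Output the half-integer that separates the two halves of $J$.

Capping the number of further samples at $\lceil k/\gamma\rceil$ changes the distribution by at most $2^{-k}$ and makes the mechanism efficient. We analyze the uncapped version. Summing a geometric series shows that the further samples all miss a set of mass $a$ with probability $\varphi(a)=\gamma/(\gamma+a)$.

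**Utility.** Suppose $y\in I$, and the further samples meet both $I\cap(-\infty,y]$ and $I\cap[y,\infty)$. We claim the output is in $I$. This is clear if the output is $y$. Otherwise, say $y$ is in the left half of $J$. No further sample is in that half, so the output lies between $y$ and a further sample in $I\cap[y,\infty)$. The other case is symmetric.

Let $P$ be the distribution of $f(D)$. The probability that $y\in I$ and the further samples miss $I\cap[y,\infty)$ is
$$\sum_{y\in I}P(y)\,\varphi\big(P(I\cap[y,\infty))\big)\le\int_0^1\varphi(a)\,da=\gamma\ln(1+1/\gamma)\le\sqrt\gamma,$$
since the sum is a lower Riemann sum for the decreasing function $\varphi$. The same bound holds on the other side. The total loss, including the cap, is at most $\alpha/2+2^{-k}\le\alpha$ for large $k$.

**Privacy.** The probability of outputting $-1$ does not depend on $D$. We show that privacy holds even if the outcome also reveals which half of $J$ contains $y$. If that half has mass $a$ and the other has mass $b$, this outcome has probability
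$$g(a,b)=a\big(\varphi(a)-\varphi(a+b)\big)=\frac{\gamma ab}{(\gamma+a)(\gamma+a+b)}.$$
An integer of mass $a$ is output with probability $g(a)=a^2/(\gamma+a)$. Differentiating gives
$$\frac{\partial\ln g(a,b)}{\partial\ln a}\in[-1,1],\qquad\frac{\partial\ln g(a,b)}{\partial\ln b}\in[0,1],\qquad\frac{d\ln g(a)}{d\ln a}\in[1,2]. \tag{8}$$

Let $\delta>0$ be the negligible function that Definition 2 provides for interval tests. Call an outcome *light* if one of its masses under $f(D)$ is less than $\sqrt\delta$. For a light outcome, $g(a,b)\le\sqrt\delta\,(a+b)/\gamma$ or $g(a)\le\sqrt\delta\,a/\gamma$. Summing over the levels of the dyadic tree, the light outcomes have total probability at most $(2L+1)\sqrt\delta/\gamma$.

For any other outcome, passing to an adjacent $D'$ changes the logarithm of each mass by at most $\epsilon+2\sqrt\delta$, for large $k$. By (8), its probability changes by a factor of at most $e^{2\epsilon+4\sqrt\delta}$. Therefore, for every set $S$,
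$$\Pr[\hat f(D)\in S]\le e^{2\epsilon}\Pr[\hat f(D')\in S]+O\big(L\sqrt\delta/\gamma\big),$$
and the last term is negligible. ∎
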